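# On the Finite Length of Stochastic Splitting Methods: Optimal Penalty and General KL Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Han, Guo and Zhao stated that bounded iterates of SARAH-ADMM and SARAH-PGD have finite expected length on semi-algebraic problems. Their proof uses a Kurdyka-Łojasiewicz (KL) inequality in expectation that is now known to fail in general. We determine how large the penalty must be for the statement to hold. Let the components be $L$-smooth, the restart probability $p$, the minibatch size $M$ and the Łojasiewicz exponent $\theta$. For the unmodified algorithms, a penalty (or inverse step size) of order
$$L+\frac{L}{\sqrt{pM}}\log\frac1{1-\theta}$$
gives finite expected length and almost sure convergence to a stationary point. A smooth semi-algebraic example shows that this order is optimal as $\theta\to1$, for every $p\le1/2$ and every $M$. In particular, no single penalty works for all semi-algebraic problems. We also prove that minibatches growing like $(\log\log k)^2$ give almost sure finite length of bounded iterates for every KL function, with no knowledge of its desingularizer.

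**Keywords:** Nonsmooth nonconvex optimization; Stochastic ADMM; Variance reduction; Kurdyka-Łojasiewicz property; Finite length

## 1 Introduction

Many regularized learning problems have the form
$$\min_x\ F(x):=f(x)+g(Ax),\qquad f=\frac1N\sum_{i=1}^Nf_i, \tag{1}$$
where the $f_i:\mathbb R^m\to\mathbb R$ are smooth, $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and no convexity is assumed. For large $N$, Hu, Han, Guo and Zhao [1] combined the alternating direction method of multipliers (ADMM) and proximal gradient descent (PGD) with the loopless SARAH estimator [2, 3, 4]. Their main result [1, Theorem 3.1] asserts that, for semi-algebraic data, bounded iterates have finite expected length and converge almost surely.

For deterministic methods such conclusions follow from the KL property; see [5, 6] for PGD and [7, 8] for ADMM. The stochastic proof in [1], like that in [10], uses a KL inequality for expectations taken from [9]. Zhang [11] showed that this inequality does not follow from the pointwise one. The replacement theorem in [11] gives almost sure finite length, but assumes that the objective values converge to a deterministic constant. Other stochastic KL analyses appear in [12, 13, 14]. The difficulty is that a stochastic method can fall below a critical value and later climb back. Dereich and Kassing [14] control such falls for stochastic gradient descent with vanishing steps. We follow that general idea, but with constant steps the returns do occur and have to be counted.

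Our contributions are as follows. First, we prove the conclusion of [1, Theorem 3.1] for the unmodified algorithms, under a parameter condition that is only logarithmic in $1/(1-\theta)$ (Theorem 3.1). Nothing is assumed about the limiting value. The main estimate is that descent fails at a given scale with probability exponentially small in the penalty. Second, we pass from semi-algebraic functions to all KL functions, using a fixed penalty and minibatches of order $(\log\log k)^2$ (Theorem 3.2). Finally, we prove a matching lower bound for the first result, with semi-algebraic data and the actual SARAH estimator (Theorem 4.1). It shows that the finite length assertions of [1, Theorems 3.1 and 3.3] are false without an additional condition.

Sect. 2 collects preliminaries. Sect. 3 recalls the algorithms and proves the convergence theorems. Sect. 4 gives the lower bound, with one proof deferred to the appendix, and Sect. 5 concludes.

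## 2 Notations and Preliminaries

**Notation 1.** We write $\partial$ for the limiting subdifferential, $A^*$ for the transpose, and $F_*=\inf F$. A point $x$ is critical if $0\in\partial F(x)$. The σ-field $\mathcal F_k$ is generated by the random draws before iteration $k$, and $\mathbb E_k,\mathbb P_k$ are conditional on it. The letter $C$ denotes deterministic constants that may change from line to line.

For $z=(x,y,\lambda)$ the augmented Lagrangian is
$$L_\beta(z)=f(x)+g(y)-\langle\lambda,Ax-y\rangle+\tfrac\beta2\|Ax-y\|^2 .$$
The point $z$ is *stationary* if $A^*\lambda=\nabla f(x)$, $-\lambda\in\partial g(y)$ and $Ax=y$.

**Definition 1.** A *desingularizer* is a continuous concave function $\varphi:[0,\eta]\to\mathbb R_+$ with $\varphi(0)=0$ that is $C^1$ on $(0,\eta)$ with $\varphi'>0$. We call $F$ a *KL function* if each critical point $\bar x$ has a neighborhood $U$ and a desingularizer such that
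$$\varphi'(|F(x)-F(\bar x)|)\operatorname{dist}(0,\partial F(x))\ge1 \tag{2}$$
for $x\in U$ with $0<F(x)-F(\bar x)<\eta$. It is *two-sided KL* if (2) holds for $x\in U$ with $0<|F(x)-F(\bar x)|<\eta$. It has *exponent* $\theta\in[\frac12,1)$ if it is two-sided KL with $\varphi(t)=c_{\bar x}t^{1-\theta}$.

Lower semicontinuous functions definable in an o-minimal structure are two-sided KL, and semi-algebraic ones have an exponent [15]. If $L_\beta$ is semi-algebraic, as in [1], then so is $F(x)=L_\beta(x,Ax,0)$.

**Definition 2.** A vector $w$ is a *$\kappa$-subgradient* at $x\in\operatorname{dom}F$ if
$$F(x')\ge F(x)+\langle w,x'-x\rangle-\tfrac\kappa2\|x'-x\|^2\quad\text{whenever }\|x'-x\|<1 .$$
For fixed $\kappa$ and $R$, let $S(r)$ be the set of $x$ with $\|x\|\le R+1$ that have a $\kappa$-subgradient of norm at most $r$. Thus $\operatorname{dist}(0,\partial F)\le r$ on $S(r)$.

**Proposition 2.1.** *If $F$ is proper and lower semicontinuous, then $S(r)$ is compact, $F$ is continuous on $S(r)$, and $\bigcap_{r>0}S(r)=S(0)$.*

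*Proof.* Let $(x^j,w^j)\to(x,w)$, where $w^j$ is a $\kappa$-subgradient at $x^j$. Testing with one fixed $x^{j_0}$ close to $x$ bounds $F(x^j)$ from above, so $F(x)<\infty$. Testing with $x$ gives $\limsup F(x^j)\le F(x)$. Hence $F(x^j)\to F(x)$, and $w$ is a $\kappa$-subgradient at $x$. All three claims follow. ∎

The next inequality is known; see [16] for the scalar case. Write $\|X\|_r=(\mathbb E\|X\|^r)^{1/r}$.

**Proposition 2.2.** *Let $X,Y$ be independent bounded random vectors with $\mathbb EY=0$, and let $r\ge2$ be an even integer. Then $\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2$.*

*Proof.* We may assume $\|X\|_r>0$. The convex function $\phi(t)=\mathbb E\|X+tY\|^r$ has $\phi'(0)=0$, so it is positive. Hölder's inequality gives $\phi''\le r(r-1)\phi^{1-2/r}\|Y\|_r^2$. Therefore $(\phi^{2/r})''\le2(r-1)\|Y\|_r^2$, and we integrate twice. ∎

## 3 Stochastic Splitting Methods and Convergence Analysis

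Both algorithms use $v_0=\nabla f(x_0)$ and, for $k\ge1$,
$$v_k=\begin{cases}\nabla f(x_k)&\text{with probability }p\ \text{(a restart)},\\ v_{k-1}+\frac1{M_k}\sum_{i\in\mathcal M_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big)&\text{otherwise.}\end{cases}$$
Here $\mathcal M_k$ consists of $M_k$ independent uniform indices. The sizes $M_k$ are deterministic and nondecreasing, and the algorithms of [1] correspond to $M_k\equiv M$. Ties in subproblems are broken by a fixed rule, so each iterate takes finitely many values.

### 3.1 SARAH-ADMM

**Algorithm 1.** Given $z_0=(x_0,y_0,\lambda_0)$, $\beta>0$ and $Q\succeq0$ (the matrix $G/\eta$ of [1]), repeat
$$\begin{aligned}y_{k+1}&\in\arg\min_y L_\beta(x_k,y,\lambda_k),\\ x_{k+1}&=\arg\min_x\ \langle v_k-A^*\lambda_k,x\rangle+\tfrac12\|x-x_k\|_Q^2+\tfrac\beta2\|Ax-y_{k+1}\|^2,\\ \lambda_{k+1}&=\lambda_k-\beta(Ax_{k+1}-y_{k+1}).\end{aligned}$$

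### 3.2 SARAH-PGD

**Algorithm 2.** Let $A=I$. Given $x_0$, $\lambda>0$ and a differentiable $\gamma$-strongly convex kernel $h:\mathbb R^m\to\mathbb R$ with Bregman distance $D_h$, repeat
$$x_{k+1}\in\arg\min_x\ \langle v_k,x\rangle+\tfrac1\lambda D_h(x,x_k)+g(x).$$

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, $g$ is proper and lower semicontinuous, $AA^*\succeq\sigma I$ with $\sigma>0$, and $F_*>-\infty$.

### 3.3 Convergence Analysis of SARAH-ADMM

Throughout this subsection Assumption 1 holds, together with the following.

**Assumption 2.** With $L_Q=L+\|Q\|$, there is $\mu$ such that
$$Q+\tfrac\beta2A^*A\succeq\mu I,\qquad 4L\le\mu\le\sigma\beta,\qquad \sigma\beta\mu\ge64L_Q^2,\qquad \mu\sqrt{pM_0}\ge340L .$$

For any $\mu\ge4L$, the first three conditions hold with $Q=\mu I$ and $\sigma\beta=100\mu$. If $A$ is invertible, they also hold with $Q=0$ and $\mu=\sigma\beta/2\ge6L$. We have not optimized the constants. The $y$-subproblem has a solution, because $g(y)\ge F_*-f(A^*(AA^*)^{-1}y)$ and $\sigma\beta>L$.

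Put $e_k=v_k-\nabla f(x_k)$ and $\Delta_k=x_k-x_{k-1}$, and define the $\mathcal F_k$-measurable quantities
$$D_k=\frac\mu2\|\Delta_k\|^2,\qquad W_k=\frac9{\mu p}\|e_{k-1}\|^2,\qquad d_k^2=\sum_{i=k-2}^k(D_i+W_i).$$
Sums involving $d_k$ start at $k=3$. We also set
$$\rho_k=\frac{18L^2}{\mu^2pM_k},\qquad q_k=\Big\lfloor\frac{\mu\sqrt{pM_k}}{170L}\Big\rfloor,\qquad \nu_k=2^{1-q_k}.$$
Then $q_k\ge2$, $\nu_k\le\frac12$ and $\rho_k\le1/(1536q_k^2)$.

**Lemma 3.1.** *For $k\ge1$ and every integer $q\ge1$,*
$$(1+p)\,\mathbb E_kW_{k+1}\le W_k+\rho_kD_k, \tag{3}$$
$$(\mathbb E_kW_{k+1}^q)^{1/q}\le W_k+8q\rho_kD_k. \tag{4}$$

*Proof.* At a restart $e_k=0$. Otherwise $e_k-e_{k-1}$ is a sum of $M_k$ conditionally independent centered vectors. Each has second moment at most $L^2\|\Delta_k\|^2/M_k^2$ and norm at most $2L\|\Delta_k\|/M_k$. The first bound gives $\mathbb E_kW_{k+1}\le(1-p)(W_k+\rho_kD_k)$, as in [1, Lemma 3.2], and hence (3). The second bound and $M_k$ applications of Proposition 2.2 with $r=2q$ give (4). ∎

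The next lemma is a pathwise version of the usual ADMM estimates [1, 7, 8]. Let
$$\Phi_k=L_\beta(z_k)+\frac\mu{16}\|\Delta_k\|^2+\frac4\mu\|e_{k-1}\|^2,\qquad u_k=A^*(AA^*)^{-1}(Ax_k-y_k),\qquad \hat x_k=x_k-u_k .$$

**Lemma 3.2.** *There are constants $C_*\ge1$ and $\kappa$ such that, for $k\ge3$:*

(i) $\Phi_{k+1}\le\Phi_k-D_{k+1}+pW_{k+1}$;

(ii) $0\le\Phi_k-F(\hat x_k)\le C_*d_k^2$ *and* $\|z_k-z_{k-1}\|+\|u_k\|\le C_*d_k$;

(iii) *$F$ has a $\kappa$-subgradient of norm at most $C_*d_k$ at $\hat x_k$.*

*Proof.* Optimality of $x_k$ gives $A^*\lambda_k=v_{k-1}+Q\Delta_k$. Hence, for $k\ge1$,
$$\|\nabla f(x_k)-A^*\lambda_k\|\le\|e_{k-1}\|+L_Q\|\Delta_k\|, \tag{5}$$
$$\frac1\beta\|\lambda_{k+1}-\lambda_k\|^2\le\frac4\mu\big(\|e_k\|^2+\|e_{k-1}\|^2\big)+\frac\mu{16}\big(\|\Delta_{k+1}\|^2+\|\Delta_k\|^2\big), \tag{6}$$
where (6) uses $AA^*\succeq\sigma I$ and Assumption 2.

The $y$-step does not increase $L_\beta$, and the $\lambda$-step increases it by the left side of (6). The $x$-subproblem is quadratic with Hessian $Q+\beta A^*A$. So the $x$-step changes $L_\beta$ by at most
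$$-\langle e_k,\Delta_{k+1}\rangle+\Big(\frac L2-\mu\Big)\|\Delta_{k+1}\|^2\le\frac1\mu\|e_k\|^2-\frac{5\mu}8\|\Delta_{k+1}\|^2 .$$
Adding these estimates proves (i).

Since $Ax_k-y_k=(\lambda_{k-1}-\lambda_k)/\beta$, the second claim of (ii) follows from (6). Next, $A\hat x_k=y_k$, so
$$\Big|L_\beta(z_k)-F(\hat x_k)-\langle\nabla f(x_k)-A^*\lambda_k,u_k\rangle-\frac\beta2\|Au_k\|^2\Big|\le\frac L2\|u_k\|^2 .$$
This gives the upper bound in (ii). Because $\|Au_k\|^2\ge\sigma\|u_k\|^2$, it also gives
$$L_\beta(z_k)-F(\hat x_k)\ge-\frac{\|\nabla f(x_k)-A^*\lambda_k\|^2}{\sigma\beta}\ge-\frac2\mu\|e_{k-1}\|^2-\frac\mu{32}\|\Delta_k\|^2,$$
and the lower bound follows.

Finally, let $\zeta_k=-\lambda_k-\beta A\Delta_k$. Minimality of $y_k$ says that
$$g(y)\ge g(y_k)+\langle\zeta_k,y-y_k\rangle-\tfrac\beta2\|y-y_k\|^2\quad\text{for all }y. \tag{7}$$
Thus $\nabla f(\hat x_k)+A^*\zeta_k$ is a $\kappa$-subgradient with $\kappa=L+\beta\|A\|^2$. Its norm is at most $Cd_k$ by (5). ∎

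**Corollary 3.1.** *We have $\sum_k\mathbb Ed_k^2<\infty$, and $\Phi_k$ converges a.s. to a finite limit $\Phi_\infty$. Suppose further that*
$$\sum_kd_k\mathbf 1\{\|x_k\|\le R\}<\infty\quad\text{a.s., for every }R. \tag{8}$$
*Then a.s. either $\|x_k\|\to\infty$, or $\{z_k\}$ has finite length and converges to a stationary point.*

*Proof.* Let $V_k=\Phi_k+2(W_k+\rho_0D_k)\ge F_*$. By (3) and Lemma 3.2(i),
$$\mathbb E_kV_{k+1}\le V_k-\mathbb E_k\big[\tfrac12D_{k+1}+pW_{k+1}\big].$$
The first two claims follow from the supermartingale convergence theorem.

Assume (8) and $\liminf\|x_k\|<R$. Since $d_k\to0$, the iterates cross the annulus $R<\|x\|<R+1$ only finitely often. They are therefore bounded, and (8) gives finite length. Passing to the limit in the $\lambda$-update, in (5) and, by lower semicontinuity, in (7) shows that the limit is stationary. ∎

The following lemma is the key step. It bounds from below the probability that sufficient descent holds forever, up to a slack $s$.

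**Lemma 3.3.** *Let $l\ge3$ and $0<s\le\Lambda$. On the event $\{\Phi_l\le F_*+\Lambda\}$,*
$$\mathbb P_l\Big(\Phi_k\le\Phi_l+s-\frac12\sum_{i=l+1}^kD_i\ \text{ for all }k\ge l\Big)\ge\frac p8\Big(\frac s\Lambda\Big)^{\nu_l}. \tag{9}$$

*Proof.* Write $q,\rho,\nu$ for $q_l,\rho_l,\nu_l$. We require a restart at iteration $l$. This has probability $p$ and gives $W_{l+1}=0$.

For $k>l$ put $a_k=\sum_{l<i<k}D_i$, so that $a_{k+1}$ is $\mathcal F_k$-measurable. For $j\ge0$ define
$$s_j=4^js,\qquad b_j=\frac{s_j}{48q},\qquad \tau_j=\inf\{k>l:a_{k+1}>s_j\},$$
and let $\tau_{-1}=l+1$. Block $j$ is the set of integers $k$ with $\tau_{j-1}<k\le\tau_j$. It may be empty or infinite. Call it *good* if $W_k\le b_j$ throughout the block and the sum of $pW_k$ over the block is at most $4qb_j=s_j/12$.

*Step 1: if the earlier blocks are good, block $j$ is good with conditional probability at least $1-\nu$.* We may assume $\tau_{j-1}<\infty$ and condition on $\mathcal F_{\tau_{j-1}}$. We have $W_{\tau_{j-1}}\le b_j/4$ and $8q\rho s_j\le b_j/4$. By (3), (4) and Minkowski's inequality, the processes
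$$Y_k=\big(W_k+8q\rho(s_j-a_k)\big)^q,\qquad Y_k'=W_k+\rho(s_j-a_k)+\sum_{\tau_{j-1}<i\le k}pW_i,$$
started at $\tau_{j-1}$ and stopped at $\tau_j$, are nonnegative supermartingales. The first starts at a value at most $(b_j/2)^q$. By the maximal inequality, $W_k$ exceeds $b_j$ in the block with probability at most $2^{-q}$.

Now take any stopping time in $[\tau_{j-1},\tau_j]$ at which $W\le b_j$. By the second supermartingale, the remaining sum of $pW_k$ has conditional mean at most $b_j+\rho s_j\le\frac32b_j$. It therefore exceeds $3b_j$ with probability at most $\frac12$.

Cut the block each time the sum since the previous cut exceeds $3b_j$. If $W\le b_j$ throughout, each piece contributes at most $4b_j$. A total above $4qb_j$ then needs $q$ successive cuts, each with $W\le b_j$, which has probability at most $2^{-q}$. The two failure probabilities add up to $\nu$.

*Step 2: good blocks give descent.* Suppose blocks $0,\dots,j$ are good and $k$ lies in block $j$. If $j\ge1$, then $a_k>s_j/4$. In all cases
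$$\sum_{l<i\le k}pW_i\le\frac{s_j}9\le s+\frac{a_{k+1}}2 .$$
By Lemma 3.2(i), the inequality in (9) holds for all $k\le\tau_j$.

Let $J$ be the least index with $s_J\ge4\Lambda$, and suppose blocks $0,\dots,J$ are good. Then $\tau_J=\infty$, since otherwise $\Phi_{\tau_J}<\Phi_l+s-2\Lambda\le F_*$. So the probability in (9) is at least $p(1-\nu)^{J+1}$. It remains to use $1-\nu\ge4^{-\nu}$, $4^{J+1}\le64\Lambda/s$ and $\nu\le\frac12$. ∎

**Lemma 3.4.** *Let $k_0\ge3$ and $0<s\le\Lambda$, and let $I\subset(-\infty,F_*+\Lambda]$ be an interval of length at most $s$. Then*
$$\mathbb E\sum_{k\ge k_0}d_k^2\,\mathbf 1\{\Phi_k\in I,\ d_k^2\le s\}\le\frac{168}{p^2}\,s\Big(\frac\Lambda s\Big)^{\nu_{k_0}}.$$

*Proof.* Call $k\ge k_0$ a *visit* if the indicator equals one. A *round* starts at a visit $l$ and consists of the times $l\le k<l'$, where $l'$ is the first $k$ with $\sum_{i=l+1}^kD_i>4s$. The first round starts at the first visit, and the next one starts at the first visit not before $l'$.

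On the event in (9) we have $\Phi_k<\Phi_l-s$ for all $k\ge l'$, so no further round starts. Hence the expected number of rounds is at most $(8/p)(\Lambda/s)^{\nu_{k_0}}$.

Within a round, $\sum_{l<k<l'}D_k\le4s$. Summing (3) gives
$$\mathbb E_l\sum_{l<k<l'}pW_k\le W_l+\rho_0(D_l+4s)\le2s .$$
Therefore $\mathbb E_l\sum_{l\le k<l'}d_k^2\le3(s+4s+2s/p)\le21s/p$. Summing over the rounds proves the lemma. ∎

We can now state the main results. The first covers the algorithm of [1] with constant parameters.

**Theorem 3.1.** *Let $F$ have exponent $\theta$, and suppose that for some $k_0$*
$$\mu\sqrt{pM_{k_0}}\ge170\,L\log_2\frac4{1-\theta}. \tag{10}$$
*Then:*

(i) *for every $R$,* $\ \sum_k\mathbb E\big[\|z_k-z_{k-1}\|\mathbf 1\{\|x_k\|\le R\}\big]<\infty$;

(ii) *a.s. either $\|x_k\|\to\infty$, or $\{z_k\}$ has finite length and converges to a stationary point.*

*In particular, if $\{x_k\}$ is bounded by a constant, then $\sum_k\mathbb E\|z_{k+1}-z_k\|<\infty$.*

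*Proof.* We may take $k_0\ge3$. Condition (10) gives $\nu:=\nu_{k_0}<1-\theta$. Fix $R$.

By Proposition 2.1, $S(0)$ is covered by finitely many relatively open subsets of $S(1)$, on each of which $|F-c|^\theta\le C\operatorname{dist}(0,\partial F)$ for some constant $c$. These sets also cover $S(r)$ for small $r$. If $r$ is small, $d_k\le r$ and $\|x_k\|\le R$, then $\hat x_k\in S(C_*r)$ by Lemma 3.2. Hence $\Phi_k$ lies within $Cr^{1/\theta}$ of one of the finitely many values $c$.

Apply Lemma 3.4 with a fixed large $\Lambda$ and $s=C'r^{1/\theta}\ge r^2$. For $r\le r_0$ we obtain
$$\mathbb E\sum_{k\ge k_0}d_k\mathbf 1\{r/2<d_k\le r,\ \|x_k\|\le R\}\le Cr^{(1-\nu)/\theta-1}.$$
The exponent is positive, so these bounds are summable over $r=2^{-j}r_0$. The terms with $d_k>r_0$ contribute at most $\sum_k\mathbb Ed_k^2/r_0$. Lemma 3.2(ii) now gives (i), and Corollary 3.1 gives (ii). ∎

If $F$ has bounded level sets, divergence to infinity is excluded, because $F(\hat x_k)\le\Phi_k$. To see the size of (10), recall that a polynomial of degree $d\ge2$ has an exponent with $1/(1-\theta)\le d(3d-3)^{m-1}$ [17]. This bound is exponential in $m$, while the logarithm in (10) is $O(m\log d)$.

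The second result needs no exponent, and its parameters do not depend on the KL data.

**Theorem 3.2.** *Let $F$ be a KL function, and suppose that*
$$\mu\sqrt{pM_k}\ge170\,L\log_2\log k\quad\text{for all large }k. \tag{11}$$
*Then conclusion* (ii) *of Theorem 3.1 holds. If $F$ is two-sided KL, conclusion* (i) *holds as well.*

*Proof.* By (11), $\nu_k\le4/\log k$ for large $k$. Thus, for $\Lambda\ge1$,
$$(\Lambda/s)^{\nu_k}\le e^{16}\Lambda\quad\text{whenever }s\ge k^{-4}. \tag{12}$$

*Step 1: a summation estimate.* For a desingularizer $\varphi$, let $s_\varphi(r)$ be the length of the interval $\{t\in(0,\eta):r\varphi'(t)\ge1\}$. For $c\in\mathbb R$, say that $k$ is *$(c,\varphi)$-controlled* if
$$|\Phi_k-c|\le s_\varphi(C_*d_k)+C_*d_k^2+k^{-4}.$$
We claim that the sum of $d_k$ over these indices has finite expectation.

As before, it is enough to consider $r/2<d_k\le r$ for small dyadic $r$. The indices $k<r^{-1/2}$ contribute at most $r^{1/2}$. For the others, $\Phi_k$ lies in an interval of length $s=2s_\varphi(C_*r)+2(C_*+1)r^2$. By (12) and Lemma 3.4 with $k_0=\lceil r^{-1/2}\rceil$, their expected contribution is at most $Cs/r$. The claim follows from
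$$\sum_{r\text{ dyadic}}\frac{s_\varphi(C_*r)}r=\int_0^\eta\sum_{r\text{ dyadic}}\frac1r\mathbf 1\Big\{\frac1r\le C_*\varphi'(t)\Big\}\,dt\le2C_*\varphi(\eta).$$

*Step 2: the two-sided case.* Fix $R$ and cover $S(0)$ as in the proof of Theorem 3.1. Every $k$ with $\|x_k\|\le R$ and $d_k$ small is then controlled by one of finitely many pairs $(c,\varphi)$. This proves (i).

*Step 3: the one-sided case.* Fix $R$ and $c\in F(S(0))$. Cover $S(0)\cap\{F=c\}$ by finitely many KL neighborhoods, and let $\varphi$ be the sum of their desingularizers, as in [6]. By Proposition 2.1 there is $\eta>0$ such that
$$0\le r\le\eta,\quad x\in S(r),\quad c<F(x)<c+\eta\quad\Longrightarrow\quad r\varphi'(F(x)-c)\ge1. \tag{13}$$
Taking $r=0$ shows that $(c,c+\eta)$ misses $F(S(0))$. Since $c$ was arbitrary, $F(S(0))$ is countable.

If $k$ is large and $\Phi_k<c-k^{-4}$, then (12) and Lemma 3.3 with $s=k^{-4}$ bound $\mathbb P_k(\Phi_\infty<c)$ below by a positive constant. On the other hand, $\mathbb P_k(\Phi_\infty=c)\to1$ a.s. on $\{\Phi_\infty=c\}$, by Lévy's zero-one law. So on this event, a.s., $\Phi_k\ge c-k^{-4}$ eventually. Together with (13), this makes every large $k$ with $\|x_k\|\le R$ a $(c,\varphi)$-controlled index. By Step 1, the series in (8) is finite a.s. on $\{\Phi_\infty=c\}$.

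If $\Phi_\infty\notin F(S(0))$, then Proposition 2.1 and $d_k\to0$ show that $\|x_k\|\le R$ only finitely often. Taking the countable union over $c$ proves (8), and Corollary 3.1 applies. ∎

### 3.4 Convergence Analysis of SARAH-PGD

**Theorem 3.3.** *Let Assumption 1 hold and let $\nabla h$ be locally Lipschitz. Put $\mu=\gamma/(2\lambda)$, and assume $\mu\ge4L$ and $\mu\sqrt{pM_0}\ge340L$. Then Theorems 3.1 and 3.2 hold for Algorithm 2, with $z_k=x_k$ and with limits that are critical points of $F$.*

*Proof.* Take $\Phi_k=F(x_k)$ and $\hat x_k=x_k$. Comparing $x_{k+1}$ with $x_k$ in the subproblem gives
$$\Phi_{k+1}-\Phi_k\le-\langle e_k,\Delta_{k+1}\rangle+(L/2-\mu)\|\Delta_{k+1}\|^2 .$$
This implies Lemma 3.2(i), and part (ii) is immediate. By the three-point identity,
$$\nabla f(x_k)-v_{k-1}-\big(\nabla h(x_k)-\nabla h(x_{k-1})\big)/\lambda$$
is a $\kappa$-subgradient at $x_k$ of norm at most $C_*d_k$ whenever $\|x_k\|\le R$ and $d_k\le1$. Here $\kappa$ and $C_*$ depend on $R$. Part (iii) was used only for such $k$, so the proofs carry over. Limits lie in $S(0)$ for some $R$ and are therefore critical. ∎

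## 4 Optimality of the Penalty

For $A=I$, $Q=0$ and $M_k\equiv M$, Theorem 3.1 applies when
$$\beta\ge\max\Big\{12L,\ \frac{340L}{\sqrt{pM}}\log_2\frac4{1-\theta}\Big\}.$$
The next theorem shows that, as $\theta\to1$, only the absolute constant can be improved.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $0<p\le\frac12$ and $M\ge1$, and let $\beta/L$ exceed a number depending only on $p$ and $M$. Then there are four semi-algebraic $L$-smooth functions on $\mathbb R^4$ and an initial point such that, for Algorithm 1 with $g=0$, $A=I$, $Q=0$ and $M_k\equiv M$:*

(i) *$F$ is bounded below and has an exponent $\theta$ with $\log\frac1{1-\theta}\le C\beta\sqrt{pM}/L$;*

(ii) *$\{z_k\}$ is bounded by a deterministic constant, and no $z_k$ is stationary;*

(iii) *$\sum_k\|x_{k+1}-x_k\|=\infty$ with probability at least $\frac12$.*

*The same holds for Algorithm 2 with the Euclidean kernel and $\lambda=1/\beta$.*

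In this setting both algorithms give $x_{k+1}=x_k-v_k/\beta$. For Algorithm 1 we also have $\lambda_{k+1}=v_k$ and $y_{k+1}=x_k-\lambda_k/\beta$. Multiplying the $f_i$ and $\beta$ by a common factor does not change $x_k$, so we may take $L$ to be an absolute constant.

In the example, the iterates must pass two gates. Each gate opens only after a slow variable has moved to one side of a cusp, as in alternating projections between tangent sets. Beyond the gates, sampling errors send the iterates back.

The notation below is local to this section and the appendix. We put $h=1/\beta$, and $c,C$ and all $O(\cdot)$ constants are absolute. We choose $h$ small in terms of $p$ and $M$, then a large integer $\ell$, and finally $b_0>0$ small in terms of $\ell$.

### 4.1 The Objective

Let $\Theta_0(\tau)=1/(8+8(\tau+\frac12)^2)$. Fix semi-algebraic $C^2$ functions $\chi_0\ge1$ and $\chi_\pm\ge0$, locally constant outside $[-3,3]$, with
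$$\chi_0(\xi)=1+(|\xi|-1)_+^3,\qquad \chi_\pm(\xi)=(1\mp\xi)_+^3\qquad(|\xi|\le2).$$
Fix semi-algebraic $C^2$ bumps $\psi_\pm\ge0$ with disjoint supports in $(-\frac12,0)$, such that $|\psi_\pm'|\le9$ and $\psi'_\pm\ge8$ on a nondegenerate closed interval $J_\pm$. Place the supports so close to $0$ that $|\tau\psi_\pm'(\tau)|\chi_\pm(\xi)\le\Theta_0(\tau)/2$. Define
$$\Theta(\tau,\xi)=\Theta_0(\tau)\chi_0(\xi)+\psi_+(\tau)\chi_+(\xi)+\psi_-(\tau)\chi_-(\xi).$$
Since $2\Theta_0-\tau\Theta_0'\ge\frac{15}8\Theta_0$, we have
$$\Theta_0\le2\Theta-\tau\Theta_\tau\le C\Theta_0,\qquad \Theta+|\Theta_\tau|+(1+|\xi|)|\Theta_\xi|\le C\Theta_0. \tag{14}$$
Moreover,
$$\big|\Theta_\tau-|\tau|\big|+|\Theta_\xi|\ge c\qquad(|\xi|\le2). \tag{15}$$
Indeed, $\Theta_0'\chi_0<|\tau|$ on this strip, because $|\Theta_0'|\le\frac18$ and $\Theta_0'<0$ for $\tau>-\frac12$. So $\Theta_\tau=|\tau|$ forces $\psi_\pm'\chi_\pm>0$ for one sign. Then $\psi_\pm>0$ and $\pm\xi<1$, whence $\mp\Theta_\xi>0$. The left side of (15) is thus positive, and it tends to infinity with $|\tau|$.

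Write $x=(t,u,a,b)$ and $X=(t,u)$, and put
$$\alpha=\frac{b^2}{2+2b^2},\qquad \delta=\alpha^\ell,\qquad \tau=\frac t\delta,\qquad \xi=\frac a\alpha,\qquad P=\delta^2\Theta(\tau,\xi),$$
with $P=0$ when $b=0$. The objective is $F=f=\varepsilon F_0$, where
$$F_0=H(t)+\tfrac12u^2+P,\qquad H(t)=-\tfrac12t|t|+(t-1)_+^2 .$$
Here $\varepsilon=\varepsilon_0\gamma$ and $\gamma=\frac14\sqrt{p/M}$, and $\varepsilon_0\le1$ is an absolute constant fixed in the appendix. For $b\neq0$,
$$\partial_tP=\delta\Theta_\tau,\qquad \partial_aP=\frac{\delta^2}\alpha\Theta_\xi,\qquad \partial_bP=\frac{2\delta^2B}{b(1+b^2)}, \tag{16}$$
where $B=\ell(2\Theta-\tau\Theta_\tau)-\xi\Theta_\xi$. By (14), $\frac\ell2\Theta_0\le B\le C\ell\Theta_0$ once $\ell$ exceeds an absolute constant.

Let $K=\{|u|<t\}$, $\omega_1=(\frac12,\frac{\sqrt3}2)$ and $\omega_2=(-\frac12,\frac{\sqrt3}2)$. Multiply $\frac12\langle\omega_j,X\rangle^2$ by semi-algebraic $C^2$ cutoffs in the direction and the norm of $X$. This gives functions $\phi_j$ with Lipschitz gradients that equal $\frac12\langle\omega_j,X\rangle^2$ on $\{|u|\le t/2,\ \|X\|\le1\}$ and vanish outside $K\cap\{\|X\|<2\}$. The four components are
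$$f+\phi_1,\qquad f-\phi_1,\qquad f+\phi_2,\qquad f-\phi_2,$$
and the initial point is $x_0=(-\delta(b_0),0,0,b_0)$. The errors $e_k$ lie in the $X$-plane.

**Lemma 4.1.** *The gradient of $F_0$ is $C$-Lipschitz. The function $F_0$ has exponent $\theta=1-1/(8\ell)$, and all its critical points have $b=0$.*

*Proof.* The derivatives of $\Theta$ up to order two are bounded. They remain bounded when any $\partial_\tau$ or $\partial_\xi$ is replaced by $\tau\partial_\tau$ or $\xi\partial_\xi$. So differentiating $P$ costs a factor $C/\delta$ in $t$, and at most $C\ell/\alpha$ in $a$ or $b$. Since $\ell\delta/\alpha\le\ell2^{1-\ell}\le1$, we get $\|\nabla^2P\|\le C$ and $\|\nabla P\|\le C\delta$ for $b\ne0$. The first claim follows.

By (16), critical points have $b=0$, and hence $u=0$ and $t=\bar t\in\{0,2\}$. Near such a point, $|b|^{8\ell}\le C_\ell P$ and $P\le C|b||\partial_bP|$, where $C_\ell$ depends on $\ell$. Thus $P^\theta\le C_\ell\|\nabla F_0\|$. Also $|H(t)-H(\bar t)|=\frac12H'(t)^2$ and $|\partial_tP|^2\le CP$. Therefore
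$$|F_0-H(\bar t)|\le C(\|\nabla F_0\|^2+P)\le C_\ell\|\nabla F_0\|^{1/\theta}.\qquad∎$$

### 4.2 The Iterates

**Lemma 4.2.** *The following hold on every sample path.*

(i) *$b_k/2\le b_{k+1}<b_k$ and $|\xi_k|\le2$.*

(ii) *If $t_k\le1$ for all large $k$, then $\sum_k\|\nabla f(x_k)\|=\infty$.*

(iii) *$x_k$ and $e_k$ are bounded independently of $k$ and of the path.*

*Proof.* (i) The variables $a$ and $b$ take exact gradient steps. By (16), the relative decreases of $b$ and $\alpha$ in one step are positive and at most $C\ell h\varepsilon\delta^2\Theta_0/\alpha$. For small $b_0$, this gives the claim on $b$, and $\xi$ changes by less than $\frac12$ per step.

If $\frac32\le|\xi|\le2$, then $\operatorname{sign}(\xi)\Theta_\xi\ge\frac34\Theta_0$. So $|a|$ has relative decrease at least $ch\varepsilon\delta^2\Theta_0/\alpha^2$. This exceeds the relative decrease of $\alpha$, because $\ell\alpha$ is small. Hence $|\xi|$ decreases.

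(ii) By (15) and (16), $\|\nabla F_0\|\ge c\delta^2/\alpha$ when $t\le1$ and $|\xi|\le2$. Suppose $\sum_k\delta_k^2/\alpha_k<\infty$. The bound on the relative decrease of $b$ then gives $\inf_kb_k>0$, which contradicts this summability.

(iii) Between restarts, $e_k$ changes by $O(1)$ per step, and only if $X_k$ or $X_{k-1}$ lies in the disc of radius $2$. Also
$$X_{k+1}=(1-h\varepsilon)X_k-he_k+O(h).$$
Let $E$ be a large multiple of $1/h$. Suppose $\|X_k\|\le2$ and $\|e_k\|\ge E$ for the first time since the last restart. From time $k+1$ until the next restart, the component of $X$ along $-e_k$ exceeds $2$, so the error does not change after time $k+1$. Thus $\|e_k\|\le E+O(1)$ always, and the recursion bounds $X_k$. ∎

Call $k$ a *reset* if $e_k=0$, $t_k\le-\delta_k$ and $\|X_k\|\le1$. Time $0$ is a reset.

**Lemma 4.3.** (i) *If $e_k=0$ and $r=\|X_k\|+\delta_k\le1$, the iterates reach $K$ after finitely many exact gradient steps, with $\|X\|\le Cr$ on the way.*

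(ii) *If $k$ is a reset, the first time $k'>k$ with $t_{k'}>0$ is finite, and*
$$e_{k'-1}=0,\qquad b_{k'}\le b_k-cb_k^3,\qquad \|X_{k'}\|\le2\delta_k .$$

*Proof.* A zero error stays zero as long as the iterates remain outside $K$. Exact gradient descent cannot remain in $\{t\le0\}$: it would have finite length by Theorem 3.1 with $p=1$ and any large $M$, contradicting Lemma 4.2(ii).

During exact steps, $u$ is multiplied by $1-h\varepsilon$. While $t\le0$,
$$t_{j+1}=(1-h\varepsilon)t_j+O(h\varepsilon\delta_j). \tag{17}$$
While $0<t\le|u|$, the variable $t$ grows at least by the factor $1+h\varepsilon$. This proves (i), and also that $k'<\infty$ and $e_{k'-1}=0$.

In (ii), $\tau$ goes from at most $-1$ to a positive value. A decrease of $\delta$ cannot increase a negative $\tau$. So for small $h$, (17) shows that $\tau$ cannot jump over $J_\pm$, and some step from $J_\pm$ increases $t$. At that step,
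$$8\chi_\pm(\xi)\le|\tau|+|\Theta_0'|\chi_0<1,$$
which means $\pm\xi>\frac12$. Hence, unless $b$ has already halved, $a$ travels a distance at least $cb_k^2$. By (14) and (16), $b_j-b_{j+1}\ge cb_j|a_{j+1}-a_j|$. The bound on $b_{k'}$ follows.

A single step lowers $b$ by at most $C\ell h\varepsilon\delta_kb_k^{2\ell-1}$. For $\ell\ge3$ and small $b_0$, this forces $k'-k\ge1/(h\varepsilon\delta_k)$. Thus $|u_{k'}|\le e^{-1/\delta_k}\le\delta_k$, and $t_{k'}\le\delta_k$ by (17). ∎

**Lemma 4.4.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose $\|X_k\|+\delta_k\le r\le1/C_0$. Then, with conditional probability at least*
$$\pi:=\exp\big(-C_0\sqrt{pM}/h\big),$$
*there is a later reset $k'$ such that $\|X_j\|,\|e_j\|\le C_0r$ for $k\le j\le k'$.*

The proof is given in the appendix.

*Proof of Theorem 4.1.* Divide the path into cycles. A cycle starts at a reset, runs to the time $k'$ of Lemma 4.3(ii), and continues until the next reset. Let $\bar b,\bar\delta$ be the values of $b,\delta$ at its start. For $k\ge k'$ put
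$$Z_k=\bar\delta+\max_{k'\le j\le k}\big(\|X_j\|+\|e_{j-1}\|\big).$$
Then $Z_{k'}\le3\bar\delta$, and the recursions give $Z_{k+1}\le C_1Z_k$ for an absolute $C_1\ge1$. The cycle *fails* if $Z$ exceeds $1/C_0$ before the next reset.

Let $C_2=4C_0C_1$, and consider $i\ge1$ with $C_2^{i+1}\bar\delta\le1/C_0$. When $Z$ first reaches $C_2^i\bar\delta$, it is at most $C_1C_2^i\bar\delta$. By Lemma 4.4, a reset then occurs before $Z$ reaches $C_2^{i+1}\bar\delta$ with conditional probability at least $\pi$. There are at least $c\log(1/\bar\delta)$ such levels. So the cycle fails with conditional probability at most
$$\bar\delta^{\,c\pi}\le\bar b^{\,2c\pi\ell}.$$

Choose $\ell=\lceil2/(c\pi)\rceil$, so that this bound is at most $\bar b^4$. Since $\log(8\ell)\le C\sqrt{pM}/h$, Lemma 4.1 gives (i). Lemmas 4.1 and 4.2 give (ii).

Each cycle lowers $b$ by at least $c\bar b^3$. So on every path, the sum of $\bar b^4$ over all cycles is at most $Cb_0^2$. For small $b_0$, no cycle fails with probability at least $\frac12$. On this event $t_k\le1$ for all $k$, and Lemma 4.2(ii) gives
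$$\sum_k\mathbb E_k\|x_{k+1}-x_k\|\ge ph\sum_k\|\nabla f(x_k)\|=\infty .$$
The steps are uniformly bounded, so Lévy's conditional Borel-Cantelli lemma gives (iii). ∎

## 5 Conclusions

For $A=I$, $Q=0$ and $p\le\frac12$, the penalty that guarantees finite length of SARAH-ADMM has order $L(pM)^{-1/2}\log\frac1{1-\theta}$ as $\theta\to1$. The same is true of the inverse step size of SARAH-PGD. The upper bound extends to every $A$ of full row rank, and minibatches of order $(\log\log k)^2$ cover every KL function.

The lower bound concerns finite length and does not show that convergence itself fails. We have not shown that (11) is necessary, and we make no claim about the rates in expectation stated in [1].

## Appendix

### Proof of Lemma 4.4

We require a restart at iteration $k$. By Lemma 4.3(i), the iterates then reach $K$, and we require a restart at that time too. Rename that time $0$ and put $\varrho=t_0+\delta_0\le Cr$. Thus $e_0=0$ and $|u_0|<t_0$.

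We use the change of measure that is standard in lower bounds for large deviations. Suppress restarts, and sample the indices in three phases.

1. Sample uniformly for $T_1$ iterations, where $T_1\le C/(h\gamma)$ is fixed below.
2. For $j=1$ and then $j=2$, sample for $T=\lceil3/(h\gamma)\rceil$ iterations with probability mass $\gamma/2$ moved from $f+\phi_j$ to $f-\phi_j$.
3. Sample uniformly for at most $\lceil3/(h\varepsilon)\rceil$ iterations.

The total duration is at most $T_{\rm tot}\le C/(h\gamma)$. Under this law, denoted $\tilde{\mathbb P}$, write $e_i=\bar e_i+\mathsf m_i$, where $\mathsf m$ is a martingale starting at $0$. The increments of $\bar e$ are $-\gamma(\nabla\phi_j(X_i)-\nabla\phi_j(X_{i-1}))$ in phase 2 and zero otherwise. While $t\le1$,
$$X_{i+1}-X_i=h\big[\varepsilon(|t_i|-\partial_tP,\,-u_i)-\bar e_i-\mathsf m_i\big],\qquad |\partial_tP|\le C\varrho. \tag{18}$$
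Since $\Theta_0'<0$ on $[0,\infty)$, there is an absolute $c_1\in(0,1]$ with $t-\partial_tP\ge c_1(t+\delta)$ for $t\ge0$. We first follow the path under the condition
$$\|\mathsf m_i\|\le c_1\varepsilon\varrho/4. \tag{19}$$
Let $\eta\le\frac13$ be a small absolute constant.

*Phase 1.* Take $T_1=\lceil8/(c_1\eta h\varepsilon)\rceil$. The relative decrease of $\delta$ per step is at most $C\ell^2h\varepsilon\delta^2/\alpha$. By the choice of the initial value of $b$, we therefore have $\delta_i\ge\delta_0/2$ throughout the phase. By induction,
$$c_1h\varepsilon\varrho/4\le t_{i+1}-t_i\le h\varepsilon(t_i+C\varrho),\qquad |u_i|\le\varrho .$$
The final value $t_*$ of $t$ satisfies $2\varrho/\eta\le t_*\le C\varrho$.

*Phase 2.* Put $V_i=(1,0)-\bar e_i/(\varepsilon t_*)$. As long as $\|X-(t_*,0)\|\le\eta t_*$, the $\phi_j$ are quadratic, and (18) gives
$$X_{i+1}-X_i=h\varepsilon t_*(V_i+O(\eta)),\qquad V_{i+1}=V_i+h\gamma\,\omega_j\omega_j^*(V_i+O(\eta)).$$
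Over $2T$ steps, $V_i$ remains bounded independently of $\eta$ and $\varepsilon_0$. So $X$ moves by $O(\varepsilon_0t_*)$. We choose $\varepsilon_0$ so that this is less than $\eta t_*/2$, which keeps $X$ in the stated disc.

Let $\Lambda=(1+h\gamma)^T-1$, which is at least $10$ for small $h$. At the end of the phase,
$$V=(I+\Lambda\omega_2\omega_2^*)(I+\Lambda\omega_1\omega_1^*)(1,0)+O(\eta).$$
The first coordinate of $V$ is $1+\Lambda/2-\Lambda^2/8+O(\eta)$, which is at most $-5$ for small $\eta$. Hence the first coordinate of $\bar e$ is at least $6\varepsilon t_*$.

*Phase 3.* Now $\bar e$ is constant. By (18), $t_{i+1}-t_i\le-h\varepsilon t_*$ while $|t_i|\le2t_*$. So within the allotted time there is a first index $k'$ with $t_{k'}\le-t_*\le-\delta_{k'}$. We stop there.

In all three phases, as long as (19) has held,
$$\|X_i\|\le C\varrho,\qquad \|e_i\|\le C\varepsilon\varrho,\qquad \|X_{i+1}-X_i\|\le Ch\varepsilon\varrho .$$
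For large $C_0$ this also gives $\|X_i\|\le1$, which justifies (18) and the quadratic form of the $\phi_j$.

Stop $\mathsf m$ at the first violation of (19) or at $k'$. Its increments are $O(h\varepsilon\varrho)$, so its second moment is at most $C(h/\gamma)(\varepsilon\varrho)^2$. For $h$ small in terms of $p$ and $M$, the event $\mathcal G$ that (19) holds at all times before $k'$ therefore has $\tilde{\mathbb P}(\mathcal G)\ge\frac12$.

Let $\mathbb P'$ be the law with uniform sampling and no restarts. The likelihood ratio $d\tilde{\mathbb P}/d\mathbb P'$ has second moment
$$(1+2\gamma^2)^{2MT}\le e^{pT/4}.$$
By the Cauchy-Schwarz inequality, $\mathbb P'(\mathcal G)\ge\frac14e^{-pT/4}$.

Under the true law, the absence of restarts costs a factor at least $(1-p)^{T_{\rm tot}}\ge e^{-2pT_{\rm tot}}$. Arrival at $k'$ along such a path is determined before the draw at $k'$, and a restart there produces a reset. The total probability is at least
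$$\tfrac14p^3e^{-3pT_{\rm tot}}\ge\tfrac14p^3\exp\big(-C\sqrt{pM}/h\big).$$
For large $C_0$ and $h$ small in terms of $p$ and $M$, this is at least $\pi$. ∎
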